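\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary*}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Sampled Frank-Wolfe Bayesian Quadrature:\\ Near-Optimal Integration for Every Target Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Quadrature is most accurate when its design points jointly minimise the posterior variance, but this non-convex problem is rarely solvable in practice.
Implementable designs come with convergence rates, which do not say how far they fall short of the best design for the distribution at hand.
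We show that a variant of Frank-Wolfe Bayesian Quadrature, in which each point is sampled in proportion to the size of the Frank-Wolfe gradient, is near-optimal for \emph{every} probability distribution on $\R^d$.
To reach accuracy $\eps$ it needs at most a polylogarithmic factor in $1/\eps$ more evaluations than the best rule with arbitrary points and real weights summing to one.
The kernel may be any stationary kernel whose spectral density is bounded, monotone and has a finite moment of some positive order.
This includes analytic kernels, Mat\'ern kernels and their tensor products.
The proof determines the complexity of integration against an arbitrary distribution up to logarithmic factors, and shows that negative weights can save no more than such a factor.
\end{abstract}

\section{Introduction}

When an integrand is expensive, the main decision in numerical integration is where to evaluate it.
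Bayesian Quadrature (BQ) \cite{OHagan} gives a criterion for this decision: choose the points that leave the smallest posterior variance.
The resulting method, Optimal BQ (OBQ), requires a global search over all points at once, so points are usually chosen one at a time instead.
How many evaluations are wasted by doing so?

Briol, Oates, Girolami and Osborne \cite{FWBQ} obtained convergence guarantees for a sequential method, Frank-Wolfe Bayesian Quadrature (FWBQ), in finite-dimensional function spaces.
They deduced that OBQ inherits these guarantees, since it does at least as well as any other design.
The reverse comparison would say that an implementable method inherits the performance of OBQ, whatever that performance may be.
That comparison is the subject of this paper.

Much is now known about rates in infinite dimensions.
Randomised designs admit bounds in terms of the eigenvalues of the kernel \cite{Bach17,Belhadji,Epperly,Hayakawa}.
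Greedy designs converge at least at the Monte Carlo rate \cite{Santin}.
Karvonen and Santin \cite{KS}, building on \cite{LiSiegel}, recently bounded their error by entropy numbers in the uniform norm, and proved that Sequential BQ \cite{Huszar} attains the minimax rate for Sobolev kernels and doubling measures on regular supports.
All of these bounds can be far from the error of OBQ for a particular target, such as one that is heavy-tailed or concentrated near a low-dimensional set.
The closest direct comparison with OBQ that we know of is due to Khanna, Hodgkinson and Mahoney \cite{Khanna}.
Their number of points is proportional to a condition number of kernel matrices, which deteriorates as the points fill the domain.
The main obstacle is the lower bound: OBQ may exploit cancellations, as Gauss rules do, and these must be limited without knowing anything about the target.

We remove this obstacle for a large class of stationary kernels.
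We modify FWBQ by sampling each design point according to the gradient instead of optimising it.
The resulting method (i) matches OBQ on every target, up to logarithmic factors in the number of evaluations, (ii) needs no assumption on conditioning or on the regularity of the target, and (iii) has no tuning parameters.
Both it and OBQ turn out to be governed by one quantity, the mean distance from the feature map to a subspace.

The proofs use several earlier ideas.
Lower bounds from squared kernels and low-rank moment matrices appear in \cite{Vybiral,HKNV,MaWuYang}, where they are applied to particular measures or classes of measures.
Taking an approximate root of an entire function by $L^2$ methods goes back to Bombieri and Skoda \cite{Bombieri,Skoda}.
Triangular determinants are used to analyse greedy algorithms in \cite{DPW,LiSiegel}, and residual-based sampling appears in \cite{DV,Elad,Epperly}.
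An upper bound on the average-case error of integration by $n^{-1/2}$ times an $L^2$ approximation error goes back to \cite{Wasilkowski}.
Theorem~\ref{thm:complexity} below can be read as a two-sided $L^1$ version of that relation.

\section{Background}

\subsection{Quadrature Rules and Their Error}

Let $p$ be a Borel probability measure on $\R^d$; it need not have a density.
Let $k$ be a bounded continuous kernel with reproducing kernel Hilbert space (RKHS) $\cH$ and feature map $\Phi(x)=k(\cdot,x)$.
We write $R=\sup_x\|\Phi(x)\|$, $p[f]=\int f\dd p$ and $\mu_p=p[\Phi]$.
An $n$-point rule is a signed measure $\nu=\sum_{i=1}^n w_i\delta_{x_i}$ with points anywhere in $\R^d$.
Its worst-case error on the unit ball of $\cH$ is the maximum mean discrepancy $\MMD(\nu)=\|\mu_p-\mu_\nu\|$.
If $k$ is stationary with spectral density $S$, then
\begin{equation}\label{eq:spectral}
k(x,y)=\int e^{\mathrm{i}\omega\cdot(x-y)}S(\omega)\dd\omega,
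\qquad
\MMD^2(\nu)=\int|\hat p-\hat\nu|^2S\dd\omega,
\end{equation}
where hats denote characteristic functions.

\subsection{Optimal Bayesian Quadrature}

Under a Gaussian process prior with covariance $k$, the posterior for $p[f]$ is Gaussian.
Its mean is the rule with the best admissible weights at the chosen points, and its variance is the $\MMD^2$ of that rule.
We treat both standard versions.
In \emph{normalised} BQ the prior has an unknown constant mean with a flat prior, and admissible weights sum to one \cite{OHagan,BayesSard}.
In \emph{zero-mean} BQ all real weights are admissible \cite{Huszar,FWBQ}.
These versions project $\mu_p$ onto the affine hull and the linear span of the $\Phi(x_i)$, respectively.
In either version the cost of OBQ is
\[
n^*(\eps)=\min\{n\ge1:\text{some admissible $n$-point rule has }\MMD\le\eps\}.
\]

\subsection{Selecting Design Points via the Frank-Wolfe Algorithm}

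The Frank-Wolfe algorithm minimises $\frac12\|g-\mu_p\|^2$ over the closed convex hull of the features \cite{Bach12}.
At the state $g$, moving towards $\Phi(x)$ decreases the objective at the rate
\[
G_g(x)=\big\langle\Phi(x)-g,\ \mu_p-g\big\rangle ,
\]
and the algorithm selects a maximiser of $G_g$.
FWBQ runs this algorithm, in practice over candidates drawn from $p$, and attaches BQ weights at the end.
Note that $p[G_g]=\|\mu_p-g\|^2$.

\section{A Sampling Approach: Sampled Frank-Wolfe Bayesian Quadrature}

Sampled FWBQ (SFWBQ, Alg.~\ref{alg}) makes two changes.
The gradient is evaluated at the current BQ approximation, and the next point is drawn with probability proportional to $|G_g(x)|\,p(\mathrm{d}x)$.
Appendix A shows how to do this using only samples from $p$ and the quantities that BQ already requires.
We write $v_N$ for the posterior variance after $N$ steps, with $v_N=0$ if the algorithm has stopped.

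\begin{algorithm}[t]
\caption{The Sampled Frank-Wolfe Bayesian Quadrature (SFWBQ) Algorithm.}\label{alg}
\begin{algorithmic}[1]
\State Draw $x_0\sim p$ and set $g_1=\Phi(x_0)$ (normalised), or set $g_1=0$ (zero-mean).
\For{$i=1,\dots,N$, stopping if $g_i=\mu_p$,}
\State Draw $x_i$ from the distribution proportional to $|G_{g_i}(x)|\,p(\mathrm{d}x)$.
\State Let $g_{i+1}$ be the BQ projection of $\mu_p$ based on all points drawn so far.
\EndFor
\State Return the BQ posterior, whose variance is $v_N=\|\mu_p-g_{N+1}\|^2$.
\end{algorithmic}
\end{algorithm}

The kernel enters the comparison with OBQ through the number of frequency scales that matter at accuracy $\eps$.
For $J,\Lambda\ge1$, we say that $S$ has a \emph{$(J,\Lambda)$-cover at accuracy $\eps$} if there are origin-symmetric convex bodies $\Omega_1,\dots,\Omega_J\subset\R^d$ and numbers $s_j\ge0$ with
\begin{equation}\label{eq:cover}
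\sum_{j=1}^J s_j1_{\Omega_j}\le\Lambda S\quad\text{a.e.},
\qquad
\int\Big(S-\sum_{j=1}^J s_j1_{2\Omega_j}\Big)_+\dd\omega\le\eps^2 .
\end{equation}
Section~\ref{sec:kernels} shows that monotone spectral densities have small covers.
Theorems~\ref{thm:main} and~\ref{thm:complexity} hold in each of two settings:
\begin{itemize}
\item[(N)] BQ is normalised and $p$ is arbitrary. The constant $K$ then depends only on $d$.
\item[(Z)] BQ is zero-mean, $p$ has compact support as in \cite{FWBQ}, and $S$ is bounded away from zero near the origin. The constant $K$ then depends only on $d$, $k$ and the diameter of the support.
\end{itemize}

\begin{theorem}[Near-Optimality]\label{thm:main}
Suppose that $S$ has a $(J,\Lambda)$-cover at accuracy $\eps>0$, and let $n=n^*(\eps)$.
Then SFWBQ satisfies $v_N\le\eps^2$ with probability at least $1-e^{-N}$ whenever
\[
N\ \ge\ K\,n\,J\,\big(\Lambda+\log(2nJ)\big).
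\]
\end{theorem}

The competing rule may use full knowledge of $p$ and $\eps$, points outside the support of $p$, and weights of any size and sign.
SFWBQ produces a single nested sequence and uses neither $\eps$ nor the cover.

All proofs are in the appendices. They pass through the widths
\[
W_D=\inf_{V\subset\cH,\ \dim V\le D}\ \int\dist\big(\Phi(x),V\big)\,p(\mathrm{d}x).
\]
In Bayesian terms, $W_D$ is the smallest $p$-average of the pointwise posterior standard deviation after $D$ linear measurements.
The first half of the argument holds for every kernel.

\begin{theorem}[Consistency]\label{thm:upper}
For every bounded continuous kernel, every $p$ and either version of BQ:
\begin{itemize}
\item[(a)] If $N\ge2(D+1)\log(2N)$, then $v_N^{1/2}\le300\,W_D/\sqrt N$ with probability at least $1-e^{-N}$.
\item[(b)] If $W_D\le A(1+D)^{-\beta}$ for all $D\ge0$, where $A,\beta>0$, then $v_N^{1/2}\le CN^{-\beta-1/2}$ with probability at least $1-e^{-N}$. Here $C$ depends only on $A$, $\beta$ and $R$.
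\end{itemize}
\end{theorem}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k$ on $L^2(p)$.
By Cauchy--Schwarz, $W_D^2\le\sum_{j>D}\lambda_j$.
Hence $\lambda_j=\mathcal{O}(j^{-\alpha})$ with $\alpha>1$ gives $v_N=\mathcal{O}(N^{-\alpha})$ almost surely, which is the usual spectral rate without a logarithmic loss.

The second half shows that no rule can do much better than $W_D/\sqrt D$.
Put $D^*(\eps)=\min\{D\ge1:W_D\le\eps\sqrt D\}$, and let $n^+(\eps)$ be defined like $n^*(\eps)$ but with non-negative weights summing to one.

\begin{theorem}[Complexity]\label{thm:complexity}
If $S$ has a $(J,\Lambda)$-cover at accuracy $\eps>0$, then
\[
n^*(\eps)\ \le\ n^+(\eps)\ \le\ 4\cdot10^4\,D^*(\eps)\ \le\ K\Lambda J\,n^*(\eps).
\]
\end{theorem}

The last inequality is the substantial one.
Simulations in \cite{FWBQ} suggested that the best rules lie outside the convex hull of the features.
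Theorem~\ref{thm:complexity} shows that leaving the convex hull saves at most a factor $K\Lambda J$ in evaluations.

{\it Remark:} Some hypothesis on the kernel is needed.
Take $p$ uniform on $[0,2\pi]$ and $k(x,y)=1+\sum_{l\ge1\text{ odd}}l^{-2}\cos(l(x-y))$.
The rule $\frac12(\delta_0+\delta_\pi)$ is exact, whereas $W_D\ge R^{-1}\sum_{j>D}\lambda_j\ge c/D$, so that $D^*(\eps)$ grows polynomially in $1/\eps$.

We can now reverse the corollary of \cite{FWBQ}: guarantees for OBQ pass to a sequential method.

\begin{corollary*}
In setting (N) or (Z) the following hold.
\begin{itemize}
\item[(i)] Let $N$ be as in Theorem~\ref{thm:main}, $f\in\cH$, $\gamma>0$ and $\gamma\ge2\eps\|f\|$. With probability at least $1-e^{-N}$, the posterior mass at distance $\gamma$ or more from $p[f]$ is at most $\exp(-\gamma^2/(8\eps^2))$.
\item[(ii)] Suppose that $J$ and $\Lambda$ are polylogarithmic in $1/\eps$. If the $n$-point OBQ variance is $\mathcal{O}(n^{-\alpha})$, then almost surely $v_N=\mathcal{O}(N^{-\alpha}\log^{c'}N)$ for some $c'$.
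\item[(iii)] Suppose that $J=\mathcal{O}(\log\log(1/\eps))$ and $\Lambda=\mathcal{O}(1)$. If the OBQ variance is $\mathcal{O}(\exp(-cn^\alpha))$, then almost surely $v_N=\mathcal{O}(\exp(-c'(N/\log^2N)^\alpha))$ for some $c'>0$.
\end{itemize}
\end{corollary*}

\section{Worked Examples}

\subsection{Standard Kernels}\label{sec:kernels}

Call $S$ \emph{monotone} if it is a function of $|\omega_1|,\dots,|\omega_d|$ that is non-increasing in each argument.
Such a density, if not zero, is bounded away from zero near the origin.

\begin{proposition}\label{prop:covers}
Fix the kernel and let $\eps\to0$.
\begin{itemize}
\item[(a)] If $S$ is bounded and monotone and $\int|\omega|^aS\dd\omega<\infty$ for some $a>0$, then it has covers with $J=\Lambda=\mathcal{O}(\log^d(1/\eps))$.
\item[(b)] Let $S$ be a tensor product of $m\ge1$ bounded, radial, non-increasing densities, and let $T\ge2$ satisfy $\int_{|\omega|>T}S\dd\omega\le\eps^2$. Then $S$ has a cover with $\Lambda=2^m$ and $J=\mathcal{O}(\log^mT)$.
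\end{itemize}
\end{proposition}

The table lists the number of SFWBQ steps that suffice to match OBQ, with $n=n^*(\eps)$.
In setting (N) the implied constants do not depend on $p$.

\begin{center}
\begin{tabular}{lll}
\hline
Kernel & Spectral tail & Sufficient $N$, up to a constant\\
\hline
Sinc & none & $n\log(2n)$\\
Exponentiated-quadratic & Gaussian & $nJ\log(2nJ)$, \ $J=\log\log(1/\eps)$\\
Rational quadratic (integrable) & exponential & $nJ\log(2nJ)$, \ $J=\log\log(1/\eps)$\\
Mat\'ern, powered exponential & polynomial & $nJ\log(2nJ)$, \ $J=\log(1/\eps)$\\
Tensor-product Mat\'ern & polynomial & $nJ\log(2nJ)$, \ $J=\log^d(1/\eps)$\\
\hline
\end{tabular}
\end{center}

The last row gives the spaces of mixed smoothness used in quasi-Monte Carlo.
Since $p$ is arbitrary, every row also covers integration over submanifolds, fractals and finite data sets.

\subsection{A Heavy-Tailed Target}

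The difference between $W_D$ and the eigenvalues can change the exponent.
Let $k(x,x)=1$, and choose points $y_1,y_2,\dots$ so far apart that their infinite kernel matrix lies between $\frac12I$ and $2I$.
Let $p$ give mass $p_j\propto j^{-1-\alpha}$ to $y_j$, where $\alpha>0$.
Then $\lambda_j\asymp j^{-1-\alpha}$, so the spectral rate for the variance is $N^{-1-\alpha}$.
With $N$ independent points from $p$, the expected BQ variance is at least $\frac12\sum_jp_j^2(1-p_j)^N\asymp N^{-(1+2\alpha)/(1+\alpha)}$.
On the other hand $W_D\le\sum_{j>D}p_j=\mathcal{O}(D^{-\alpha})$, so Theorem~\ref{thm:upper}(b) gives $v_N=\mathcal{O}(N^{-1-2\alpha})$ for SFWBQ.

\section{Conclusions}

For kernels with monotone spectra, global optimisation of the design saves at most logarithmic factors over a simple sequential sampler, whatever the target distribution.
The cost of both methods is given, up to such factors, by the smallest $D$ with $W_D\le\eps\sqrt D$.

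Several limitations remain.
Our constant $K$ grows at least exponentially with $d$, and we do not know which of the logarithmic factors are necessary.
The analysis assumes exact arithmetic and a fixed kernel, and we report no experiments.
It also relies on sampling, so it gives no new guarantee for the original FWBQ or for Sequential BQ.

\newpage
\section*{Supplementary Material}

\subsection*{Appendix A: Details for the SFWBQ Algorithm}

Let $g=\sum_lw_l\Phi(x_l)$ be the current projection, $r=\mu_p-g$ the residual and $v=\|r\|^2$ the posterior variance.
Then $r(x)=\mu_p(x)-\sum_lw_lk(x,x_l)$.
By orthogonality, $G_g(x)=r(x)$ in the zero-mean version and $G_g(x)=r(x)-r(x_0)$ in the normalised version.
In both cases $|G_g|\le2R\sqrt v$ and $p[|G_g|]\ge p[G_g]=v$.

The next point can therefore be drawn exactly by proposing $x\sim p$ and accepting with probability $|G_g(x)|/(2R\sqrt v)$.
While $v>\eps^2$, this takes at most $2R/\eps$ proposals on average.
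Each proposal costs one evaluation of $\mu_p$ and $\mathcal{O}(N)$ evaluations of $k$.
The integrand is evaluated only at the design points.

\subsection*{Appendix B: Proofs of Theorems and Corollaries}

\subsubsection*{B.1 Proof of Theorem \ref{thm:upper}}

Given $x_0$, the normalised algorithm is the zero-mean algorithm for the feature map $\Phi-\Phi(x_0)$.
The widths $\tilde W_D$ of this map satisfy $\tilde W_{D+1}\le W_D$ and $\tilde W_0\le2R$.
It is thus enough to treat the zero-mean version, proving (a) for $D\ge1$ under the condition $N\ge2D\log(2N)$.
For $h\in\cH$ we write $h(x)=\langle h,\Phi(x)\rangle$.

\medskip\noindent{\it Step 1) A triangular system.}
Put
\[
r_i=\mu_p-g_i,\qquad \eta_i=\|r_i\|,\qquad Z_i=p[|r_i|]\ge\eta_i^2,\qquad q_i=|r_i|/Z_i .
\]
Given the past, $x_i$ has density $q_i$ with respect to $p$. For any function $F\ge0$ determined by the past,
\begin{equation}\label{eq:importance}
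\mathbb{E}\big[F(x_i)/q_i(x_i)\,\big|\,x_1,\dots,x_{i-1}\big]\le p[F].
\end{equation}
We work on the event $v_N=\eta_{N+1}^2>0$.
For $j\le N$, let $j'$ be the first index in $(j,N]$ with $Z_{j'}\le2Z_j$, and let $j'=N+1$ if there is none. Define
\[
t_j=\frac{r_j-r_{j'}}{Z_j},\qquad M_{ij}=\frac{t_j(x_i)}{q_i(x_i)}\qquad(1\le i,j\le N).
\]
Since $r_l(x_i)=0$ for $i<l$, the matrix $M$ is lower triangular with diagonal entries $\pm1$.
For the same reason, $r_{j'}$ contributes to $M_{ij}$ only if $j'\le i$, and then $Z_{j'}\le2Z_j$. Hence
\begin{equation}\label{eq:entries}
|M_{ij}|\le2Q_i,\qquad\text{where}\quad Q_i=\sum_{l\le i}q_l(x_i)/q_i(x_i).
\end{equation}

The projections are nested, so $\|r_j-r_{j'}\|^2=\sum_{j\le l<j'}(\eta_l^2-\eta_{l+1}^2)$.
Fix $l$ and consider the indices $j$ with $j\le l<j'$.
Each has $Z_j\ge\eta_l^2$.
If $j_1<j_2$ are two of them, then $j_1<j_2<j_1'$ and so $Z_{j_2}>2Z_{j_1}$.
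The sum of $Z_j^{-2}$ over these indices is therefore at most $\frac43\eta_l^{-4}$, which gives
\begin{equation}\label{eq:columns}
\sum_{j=1}^N\|t_j\|^2\le\frac43\sum_{l=1}^N\frac{\eta_l^2-\eta_{l+1}^2}{\eta_l^4}
\le\frac43\sum_{l=1}^N\Big(\frac1{\eta_{l+1}^2}-\frac1{\eta_l^2}\Big)\le\frac4{3v_N}.
\end{equation}

In each of the next two steps we choose variables $y_i>0$, determined by $x_1,\dots,x_i$, whose conditional means are at most one by \eqref{eq:importance}.
We set $y_i=1$ once the algorithm has stopped.
Then $Y=\prod_{i\le N}y_i$ has $\mathbb{E}Y\le1$.
With
\[
\psi_i=\frac{\Phi(x_i)}{y_i\,q_i(x_i)},\qquad M'_{ij}=\langle\psi_i,t_j\rangle=M_{ij}/y_i,
\]
we have $|\det M'|=1/Y$.

\medskip\noindent{\it Step 2) Proof of (a).}
Let $W>W_D$, and choose $V$ of dimension at most $D$ such that $\rho=\dist(\Phi(\cdot),V)$ has $p[\rho]\le W$. Take
\[
y_i=\frac{Q_i}{2N}+\frac{\rho(x_i)}{2Wq_i(x_i)} .
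\]
By \eqref{eq:entries}, $|M'_{ij}|\le4N$, so every singular value of $M'$ is at most $4N^2$.
Also $\dist(\psi_i,V)\le2W$.
Let $\Pi_V$ be the orthogonal projection onto $V$ and put $E_{ij}=\langle(I-\Pi_V)\psi_i,t_j\rangle$.
Then $M'-E$ has rank at most $D$, so the singular values satisfy $\sigma_{D+l}(M')\le\sigma_l(E)$.
The nuclear norm of a product is at most the product of the Hilbert--Schmidt norms, so \eqref{eq:columns} gives
\[
\sum_l\sigma_l(E)\le2W\sqrt N\,\big(4/(3v_N)\big)^{1/2}.
\]
Our condition on $N$ implies $N-D\ge N/2$. By the inequality of arithmetic and geometric means,
\[
\frac1Y=|\det M'|\le(4N^2)^D\Big(\frac{5W}{\sqrt{Nv_N}}\Big)^{N-D}.
\]
Moreover $(4N^2)^D\le e^N$.
If $\sqrt{Nv_N}>300W$, it follows that $Y\ge e^{-N}60^{N/2}\ge e^N$.
By Markov's inequality this has probability at most $e^{-N}$. Now let $W\downarrow W_D$.

\medskip\noindent{\it Step 3) Proof of (b).}
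Let $2^L\le N<2^{L+1}$.
For $0\le l\le L$ choose $V_l$ of dimension less than $2^l$ such that $\rho_l=\dist(\Phi(\cdot),V_l)$ has $p[\rho_l]\le A_l:=2A2^{-l\beta}$. Take
\[
y_i=\sum_{l=0}^L2^{l-L-1}\frac{\rho_l(x_i)}{A_l\,q_i(x_i)},
\]
which is positive because $\rho_0(x_i)=\|\Phi(x_i)\|>0$.
Then $\dist(\psi_i,V_l)\le2N2^{-l}A_l$.
Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of the operator with rows $\psi_i$.
By the Eckart--Young theorem,
\[
\sum_{m\ge2^l}\sigma_m^2\le N\big(2N2^{-l}A_l\big)^2 .
\]
Given $m\le N$, take the largest $l$ with $2^l\le(m+1)/2$.
Then $2^l>m/4$, and at least $m/2$ terms of the sum are no smaller than $\sigma_m^2$.
Hence $\sigma_m\le C(N/m)^{\beta+3/2}N^{-\beta}$.
Since $\prod_{m\le N}(N/m)\le e^N$, Hadamard's inequality and \eqref{eq:columns} give
\[
\frac1Y=|\det M'|\le\prod_m\sigma_m\prod_j\|t_j\|\le\big(C'N^{-\beta}\big)^N\Big(\frac4{3Nv_N}\Big)^{N/2}.
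\]
As $Y\le e^N$ with probability at least $1-e^{-N}$, this proves (b). \qed

\subsubsection*{B.2 A lower bound for every rule}

The aim of this section is the following statement. It says that an accurate rule forces the features to lie close to a low-dimensional subspace.

\begin{proposition}\label{prop:lower}
In setting (N) or (Z), suppose that $S$ has a $(J,\Lambda)$-cover at accuracy $\eps$ and that an admissible $n$-point rule has $\MMD\le\eps$. Then
\[
W_{D_0}\le K_0\sqrt{\Lambda Jn}\;\eps\qquad\text{for}\quad D_0=nJ\binom{9d-1}{d},
\]
where $K_0$ depends on the same quantities as $K$.
\end{proposition}

We first study one band of frequencies.
For a symmetric convex body $\Omega$, let $u_\Omega=1_\Omega/|\Omega|$ and let $\kappa_\Omega$ be the kernel with spectral density $u_\Omega$, so that $\kappa_\Omega(x,x)=1$.
Denote its feature map, RKHS and discrepancy by $\Phi_\Omega$, $\cH_\Omega$ and $\MMD_\Omega$.
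The space $\cH_\Omega$ consists of the real $L^2$ functions with Fourier transform supported in $\Omega$, and $\|f\|_\Omega^2=(2\pi)^{-d}|\Omega|\,\|f\|_{L^2}^2$.
Each such function is entire, with
\begin{equation}\label{eq:growth}
|f(z)|\le\|f\|_\Omega\,e^{H_\Omega(\im z)},\qquad H_\Omega(y)=\max_{\omega\in\Omega}\omega\cdot y .
\end{equation}
Fix a rule $\nu$ on a set $X$ of at most $n$ points, and let $a=1-\sum_iw_i$. The power function of $X$ is
\[
P_\Omega(x)=\dist\big(\Phi_\Omega(x),\operatorname{span}\Phi_\Omega(X)\big)=\sup\{|f(x)|:\|f\|_\Omega\le1,\ f|_X=0\}\le1 .
\]

\begin{lemma}\label{lem:trace}
We have $\big|\,p[P_\Omega^2]-a\,\big|\le(2^dn)^{1/2}\,\MMD_{2\Omega}(\nu)$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\operatorname{span}\Phi_\Omega(X)$, and let $\Delta=\int\Phi_\Omega\otimes\Phi_\Omega\dd(p-\nu)$.
Since $\|\Pi\Phi_\Omega(x)\|^2=1-P_\Omega^2(x)$ and $P_\Omega=0$ on $X$, we get $\operatorname{tr}(\Pi\Delta)=a-p[P_\Omega^2]$.
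Also $|\operatorname{tr}(\Pi\Delta)|\le\sqrt n\,\|\Delta\|_{\mathrm{HS}}$.
Now $\|\Delta\|_{\mathrm{HS}}$ is the discrepancy of $\nu$ for the kernel $\kappa_\Omega^2$.
The spectral density of that kernel is $u_\Omega*u_\Omega\le1_{2\Omega}/|\Omega|=2^du_{2\Omega}$, so \eqref{eq:spectral} finishes the proof.
\end{proof}

Lemma~\ref{lem:trace} controls a \emph{squared} distance, whereas $W_D$ involves an unsquared one.
The next lemma closes this gap at the price of a constant factor in the dimension.
It uses two classical results, in which integrals are taken with respect to Lebesgue measure on $\C^d$.
\begin{itemize}
\item[(OT)] (\cite{OT}, in the one-point form used in \cite{Demailly}.) If $\varphi$ is plurisubharmonic on the unit ball $\mathbb{B}\subset\C^d$ and $\varphi(0)>-\infty$, there is a holomorphic $F_0$ on $\mathbb{B}$ with $F_0(0)=1$ and $\int_{\mathbb{B}}|F_0|^2e^{-\varphi}\le C_d\,e^{-\varphi(0)}$.
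\item[(H)] (\cite[Thm.~4.4.2]{Hormander}.) If $\phi$ is plurisubharmonic on $\C^d$ and $\xi$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\xi|^2e^{-\phi}<\infty$, then $\bar\partial u=\xi$ has a solution with $\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\xi|^2e^{-\phi}$.
\end{itemize}

\begin{lemma}\label{lem:root}
There is a subspace $V\subset\cH_{4\Omega}$ of dimension at most $n\binom{9d-1}{d}$ such that
\[
\dist\big(\Phi_{4\Omega}(x),V\big)\le C\,P_\Omega(x)^8\qquad\text{for all }x\in\R^d,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $V$ be spanned by the representers of all partial derivatives of order less than $8d$ at the points of $X$.
It has the stated dimension.
Let $h\perp V$ with $\|h\|_{4\Omega}\le1$. We must show that $|h(x)|\le CP_\Omega(x)^8$.
This claim is invariant under translations and invertible linear maps.
By John's theorem we may therefore assume that $x=0$ and that $\Omega$ lies between the centred balls of radii $1$ and $\sqrt d$.
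We may also assume $h(0)\ne0$.

The function $\varphi=\frac14\log|h|$ is plurisubharmonic on $\C^d$, and $\varphi(z)\le H_\Omega(\im z)$ by \eqref{eq:growth}.
Take $F_0$ from (OT), and fix a smooth cut-off $\chi$ with compact support in $\mathbb{B}$ that equals one on $\frac12\mathbb{B}$.
Apply (H) with $\xi=F_0\bar\partial\chi$ and $\phi=\varphi+2d\log|z|$.
Since $\xi$ vanishes on $\frac12\mathbb{B}$, the solution satisfies
\[
\int|u|^2e^{-\varphi}|z|^{-2d}(1+|z|^2)^{-2}\le Ce^{-\varphi(0)} .
\]
Near the origin, $u$ is holomorphic, $e^{-\varphi}$ is bounded below and $|z|^{-2d}$ is not integrable. Hence $u(0)=0$.
The function $F=\chi F_0-u$ is thus entire, with $F(0)=1$ and
\begin{equation}\label{eq:L2}
\int|F|^2e^{-\varphi}(1+|z|^2)^{-d-2}\le C|h(0)|^{-1/4}.
\end{equation}

At each $x_i\in X$ the function $h$ vanishes to order at least $8d$, so $e^{-\varphi(z)}\ge c|z-x_i|^{-2d}$ nearby for some $c>0$.
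Finiteness of \eqref{eq:L2} then forces $F(x_i)=0$.
Next, apply the mean value inequality to $|F|^2$ on unit balls.
Using \eqref{eq:L2}, the bound $\varphi\le H_\Omega(\im z)$ and the fact that $H_\Omega$ is $\sqrt d$-Lipschitz, we obtain
\[
|F(z)|\le C|h(0)|^{-1/8}(1+|z|)^{d+2}e^{H_\Omega(\im z)/2}.
\]

Fix a function $\zeta$ with $\zeta(0)=1$ whose Fourier transform is smooth and supported in the ball of radius $\frac12$.
For every $m$ it satisfies $|\zeta(z)|\le C_m(1+|z|)^{-m}e^{H_\Omega(\im z)/2}$.
By the Paley--Wiener theorem, the Fourier transform of $F\zeta$ is supported in $\Omega$.
Let $f$ be the real part of $F\zeta$ on $\R^d$.
Since $\Omega$ is symmetric, $f\in\cH_\Omega$, and $\|f\|_\Omega\le C|h(0)|^{-1/8}$.
Finally $f(0)=1$ and $f|_X=0$, so $P_\Omega(0)\ge|h(0)|^{1/8}/C$.
\end{proof}

In setting (N) we have $a=0$. The following lemma is needed only in setting (Z).

\begin{lemma}\label{lem:mass}
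In setting (Z), $|a|\le C\sqrt n\,\MMD(\nu)$, where $C$ depends only on $d$, $k$ and the diameter of the support of $p$.
\end{lemma}

\begin{proof}
Add to $X$ a point $x_*$ of the support, with weight zero.
Let $B$ be a centred ball such that $S$ is bounded away from zero on $2B$.
By Lemma~\ref{lem:trace} and \eqref{eq:spectral},
\begin{equation}\label{eq:theta}
\big|\,p[P_{\theta B}^2]-a\,\big|\le C_\theta\sqrt n\,\MMD(\nu)\qquad(0<\theta\le1).
\end{equation}
Fix a real Schwartz function $\zeta$ with $\zeta(0)=1$ and spectrum in $\frac12B$.
Let $\theta\le\frac12$, and let $f$ in the unit ball of $\cH_{\theta B}$ vanish on $X$.
Then $|f(y)|\le\|\Phi_{\theta B}(y)-\Phi_{\theta B}(x_*)\|\le C\theta|y-x_*|$.
For $x$ in the support of $p$, the function $f\,\zeta(\cdot-x)$ therefore lies in $\cH_B$ with norm at most $C'\theta$.
It vanishes on $X$ and equals $f(x)$ at $x$, so $P_{\theta B}(x)\le C'\theta P_B(x)$.

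Fix $\theta$ with $C'\theta\le\frac12$. Then $0\le p[P_{\theta B}^2]\le\frac14p[P_B^2]$.
Applying \eqref{eq:theta} at $\theta$ and at $1$ gives $-C\sqrt n\,\MMD(\nu)\le a\le a/4+C\sqrt n\,\MMD(\nu)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\nu$ be the given rule and put $c_j^2=s_j|\Omega_j|$.
The first condition in \eqref{eq:cover}, with \eqref{eq:spectral}, gives
\begin{equation}\label{eq:sums}
\sum_jc_j^2\,\MMD_{\Omega_j}^2(\nu)\le\Lambda\eps^2,\qquad\sum_jc_j^2\le\Lambda R^2 .
\end{equation}
Apply Lemmas~\ref{lem:trace} and~\ref{lem:root} with $\Omega=\frac12\Omega_j$, and use $P_\Omega^8\le P_\Omega^2$.
We obtain subspaces $V_j\subset\cH_{2\Omega_j}$ of total dimension at most $D_0$ with
\begin{equation}\label{eq:band}
\int\dist\big(\Phi_{2\Omega_j}(x),V_j\big)\,p(\mathrm{d}x)\le C\big(\sqrt n\,\MMD_{\Omega_j}(\nu)+|a|\big).
\end{equation}

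By the second condition in \eqref{eq:cover}, $S\le S_0+\sum_j2^dc_j^2u_{2\Omega_j}$ for a spectral density $S_0$ of mass at most $\eps^2$.
Let $\Phi_0$ be the feature map of $S_0$, so that $\|\Phi_0(x)\|\le\eps$, and put
\[
\Phi'(x)=\Phi_0(x)\oplus\bigoplus_j2^{d/2}c_j\Phi_{2\Omega_j}(x).
\]
The inequality between the densities shows that $\|\sum_lb_l\Phi(z_l)\|\le\|\sum_lb_l\Phi'(z_l)\|$ for all finite real combinations.
Hence there is a linear contraction $\mathcal{T}$ with $\mathcal{T}\Phi'(x)=\Phi(x)$ for all $x$; extend it by zero on the orthogonal complement of these vectors.
For $V=\mathcal{T}(\{0\}\oplus\bigoplus_jV_j)$ we have
\[
\dist(\Phi(x),V)\le\eps+2^{d/2}\sum_jc_j\dist\big(\Phi_{2\Omega_j}(x),V_j\big).
\]
Integrate, and then use \eqref{eq:band}, Cauchy--Schwarz and \eqref{eq:sums}:
\[
W_{D_0}\le\eps+C\sqrt{\Lambda J}\,\big(\sqrt n\,\eps+R|a|\big).
\]
In setting (N), $a=0$. In setting (Z), Lemma~\ref{lem:mass} gives $|a|\le C\sqrt n\,\eps$.
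\end{proof}

\subsubsection*{B.3 Proof of Theorem \ref{thm:main}}

Apply Proposition~\ref{prop:lower} with $n=n^*(\eps)$.
If $K$ is large enough, the hypothesis on $N$ implies both $N\ge2(D_0+1)\log(2N)$ and $N\ge300^2K_0^2\Lambda Jn$.
Theorem~\ref{thm:upper}(a) with $D=D_0$ then gives $v_N^{1/2}\le300K_0\sqrt{\Lambda Jn/N}\,\eps\le\eps$ with probability at least $1-e^{-N}$. \qed

\subsubsection*{B.4 Proof of Theorem \ref{thm:complexity}}

The first inequality is immediate.
Since $W_D$ is non-increasing, Proposition~\ref{prop:lower} with $n=n^*(\eps)$ gives $D^*(\eps)\le\max\{D_0,\lceil K_0^2\Lambda Jn\rceil\}$, which is the third.

For the second we use a Carath\'eodory-type reduction, in the spirit of \cite{Hayakawa}.
Let $D=D^*(\eps)$, $W=2\eps\sqrt D>W_D$ and $N=4\cdot10^4D$.
Choose $V$ of dimension at most $D$ and $\tau>0$ such that $\rho=\dist(\Phi(\cdot),V)+\tau$ has $p[\rho]<W$.
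By the law of large numbers there is a finitely supported probability measure $\nu$ with $\nu[\rho]\le W$ and $\MMD(\nu)\le W/\sqrt N$.

Suppose that $\nu$ has $m>N$ atoms. Put $b_i=w_i\rho(x_i)>0$ and $\psi_i=(I-\Pi_V)\Phi(x_i)/\rho(x_i)$, so that $\|\psi_i\|\le1$.
The set $\mathcal{I}=\{i:b_i\le2W/m\}$ has at least $m/2$ elements.
The Gram matrix of $(\psi_i)_{i\in\mathcal{I}}$ has trace at most $m$, so at most $m/8$ of its eigenvalues exceed $8$.
Consider the vectors $u\in\R^{\mathcal{I}}$ that are orthogonal to the corresponding eigenvectors, and for which the update $w_i\mapsto w_i+u_i/\rho(x_i)$ preserves the total mass, $\nu[\rho]$ and $\Pi_V\mu_\nu$.
They form a subspace of dimension at least $m/2-m/8-(D+2)\ge m/4$.

Within this subspace, take a vertex $u$ of the polytope $\{|u_i|\le b_i\text{ for all }i\in\mathcal{I}\}$.
At least $m/4$ of its coordinates satisfy $|u_i|=b_i$.
After replacing $u$ by $-u$ if necessary, at least $m/8$ satisfy $u_i=-b_i$.
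The update then gives a probability measure with at most $7m/8$ atoms, and it moves $\mu_\nu$ by
\[
\Big\|\sum_iu_i\psi_i\Big\|\le\sqrt8\,|u|\le6W/\sqrt m .
\]
Repeat until at most $N$ atoms remain. The final discrepancy is at most
\[
\frac W{\sqrt N}\Big(1+6\sum_{l\ge0}(7/8)^{l/2}\Big)\le\frac{100\,W}{\sqrt N}=\eps .
\]
Hence $n^+(\eps)\le N$. \qed

\subsubsection*{B.5 Proof of the Corollary}

(i) If $v_N\le\eps^2$, the posterior mean is within $\eps\|f\|\le\gamma/2$ of $p[f]$.
A normal variable of variance at most $\eps^2$ deviates from its mean by $\gamma/2$ or more with probability at most $\exp(-\gamma^2/(8\eps^2))$.

(ii), (iii) Let $\eps_n^2$ be twice the assumed bound on the OBQ variance, so that $n^*(\eps_n)\le n$.
In (ii), at accuracy $\eps_n$ we have $J,\Lambda=\mathcal{O}(\log^bn)$ for some $b$, and we take $n=\lfloor N/\log^{2b+2}N\rfloor$.
In (iii) we have $J=\mathcal{O}(\log n)$, and we take $n=\lfloor bN/\log^2N\rfloor$ with $b>0$ small.
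For all large $N$, Theorem~\ref{thm:main} gives $v_N\le\eps_n^2$ with probability at least $1-e^{-N}$.
The Borel--Cantelli lemma completes the proof. \qed

\subsection*{Appendix C: Constructing the Covers}

\begin{proof}[Proof of Proposition~\ref{prop:covers}]
(a) For $j\in\{-L,\dots,L-1\}^d$ let $\Omega_j=\prod_i[-2^{j_i},2^{j_i}]$ and $s_j=S(2^{j_1},\dots,2^{j_d})$.
Monotonicity gives $s_j1_{\Omega_j}\le S$, so the first condition in \eqref{eq:cover} holds with $\Lambda=J=(2L)^d$.
If $2^{j_i}<|\omega_i|\le2^{j_i+1}$ for all $i$, then $\omega\in2\Omega_j$ and $S(\omega)\le s_j$.
The integrand in the second condition therefore vanishes unless some $|\omega_i|$ lies outside $(2^{-L},2^L]$.
For $1\le T\le2^L$, that set has $S$-mass at most $CT^{-a}+CT^{d-1}2^{-L}$, by the moment condition and the boundedness of $S$.
With $T=2^{L/d}$ this decays exponentially in $L$, so $L=\mathcal{O}(\log(1/\eps))$ suffices.

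(b) First let $m=1$ and write $S(\omega)=F(|\omega|)$.
Fix $b>0$ with $2F(b)\ge F(0+)$, and let $L\ge1$ be the least integer with $2^Lb\ge T$.
For $0\le j<L$ let $\Omega_j$ be the centred ball of radius $2^jb$, and define $s_j\ge0$ by
\[
\sum_{j=i}^{L-1}s_j=2F(2^ib)\qquad(0\le i<L).
\]
Since $F$ is non-increasing, $\sum_js_j1_{\Omega_j}\le2S$ everywhere, and $\sum_js_j1_{2\Omega_j}\ge S$ for $0<|\omega|\le2^Lb$.
This is a cover with $\Lambda=2$ and $J=L$.
For general $m$, take products of the bodies and of the weights obtained for the factors.
Both inequalities multiply, and the second then holds almost everywhere on $\{|\omega|\le T\}$.
\end{proof}

\end{document}
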